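\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}[definition]{Notation}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\renewenvironment{abstract}{\section*{Abstract}\small}{}

\newcommand{\ns}{\mathrel{\mid\!\sim}}
\newcommand{\Cq}[1]{{\mid\!\sim}(#1)}
\newcommand{\Cn}[1]{{\vdash}(#1)}
\newcommand{\Fm}{\mathcal{F}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\FOUR}{\mathcal{FOUR}}
\newcommand{\Pinf}{\mathbf{P}_{\infty}}
\newcommand{\Pmin}{\mathbf{P}^{-}_{\infty}}
\newcommand{\cov}{\mathrm{cov}(\mathcal{M})}
\newcommand{\bn}{\mathrm{bn}}
\newcommand{\false}{\mathit{false}}

\title{Limit-preferential and Preferential Consequence Relations\\ with Arbitrary Sets of Premises}
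\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study consequence relations defined by a preference on states labelled by valuations, when premise sets may be infinite and definability preservation is not assumed.
Our main result is a representation theorem for the limit variant, in which a conclusion has to hold from some point on as one moves to better states.
For transitive irreflexive preferences, and in every semantic structure, one closure condition characterizes these relations.
It involves an inductively defined hull, whose first step suffices when classical negation and disjunction are available.
Our second result determines how much of the theorem of Kraus, Lehmann, and Magidor survives for infinite premise sets.
In every structure with disjunction and falsum, the infinitary system $\mathbf{P}$ is complete for smooth preferential entailment from bases with at most $\kappa$ premise sets iff $\kappa$ lies below a Baire number of the space of valuations.
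For classical logic, $\FOUR$, and $J_3$ over a countably infinite set of atoms, this number is the covering number of the meagre ideal.
In these three logics, the system is therefore complete for all countable bases, and its completeness for bases with $\aleph_1$ premise sets is independent of ZFC.
\end{abstract}

\section{Introduction}

A common way to draw plausible conclusions from a set $\Gamma$ of premises is to compare its models by a preference relation and to accept what holds in the best ones.
Suppose the logic is classical, $\Gamma$ is a single formula, and the preference is smooth, so that best models are always available.
Then the resulting consequence relations are exactly those that obey the system $\mathbf{P}$ of Kraus, Lehmann, and Magidor \cite{KLM90}.
For arbitrary sets of premises, two difficulties appear.

The first is that best models may be missing.
If every model of $\Gamma$ can be improved, then the usual definition concludes everything from $\Gamma$.
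The standard remedy is the {\it limit variant}, which accepts the formulas that hold from some point on \cite{Lew73, Bur81, BS85, Bou94}.
K.~Schlechta studied it in detail \cite{Sch04, Sch06}.
He showed that, for transitive preferences, it reduces to the usual variant when premises are single formulas, and also under suitable definability assumptions.
For the general case, which he calls ``particularly recalcitrant'' \cite{Sch06}, the known results are negative: infinitary cumulativity fails, and universally quantified conditions of bounded size cannot give a characterization.
To our knowledge, no representation theorem has been given for it.

The second difficulty remains even for smooth preferences.
The system $\mathbf{P}$ has a natural version $\Pinf$ for sets of premises, which describes the cumulative and distributive operations of \cite{Mak94, FL93}.
Schlechta found a relation that obeys $\Pinf$ and is not defined by any smooth preference \cite{Sch92}.
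Later characterizations take one of two routes.
Some assume definability preservation, i.e.\ that the best models of a theory are all the models of some theory \cite{Sch92, Sch00}.
The others use conditions that mention valuations \cite{Sch04, Ben05a}, and Proposition~5.2.15 of \cite{Sch04} shows that simple universal conditions cannot replace them in general.
These results do not say how far $\Pinf$ is from being complete, or whether some valid rule has been overlooked.

We address both difficulties in the general framework of J.~Ben-Naim \cite{Ben05a}, which includes classical logic and the paraconsistent logics $\FOUR$ and $J_3$.
He characterized the preferential relations by one condition, with no assumption on the semantic structure.
We do the same for the limit variant over transitive irreflexive preferences.
Choice functions, on which his proof relies, do not describe this variant.
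We work instead with the sets of valuations that can be left behind by moving to a better state.

We then show, in every structure with disjunction and falsum, that the incompleteness of $\Pinf$ is a matter of Baire category.
The system is complete for bases with at most $\kappa$ premise sets exactly when the Baire category theorem holds for $\kappa$ nowhere dense sets in every definable set of valuations.
In particular, in classical logic, $\FOUR$, and $J_3$, every valid rule about countably many premise sets follows from $\Pinf$.
With a countably infinite set of atoms, the first missing rule appears at the cardinal $\cov$.
The same holds for Ben-Naim's preferential relations once Cautious Monotonicity is removed.

Several ingredients come from earlier work.
The finitary core of our limit condition is Adams's criterion for entailment between conditionals \cite{Ada75}.
Our hulls are related to those that Schlechta uses for smooth structures (see Section~2 of \cite{Sch06}).
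For finite algebras of sets, a representation by partial orders is due to Halpern (Theorem~2.10 of \cite{Hal97}).
Friedman, Halpern, and Koller observed with their ``crooked lottery'' that the limit variant obeys additional infinitary laws \cite{FHK00}, and we adapt that example in Proposition~\ref{nonormal}.
Our smooth structures are a variation on the canonical model of \cite{KLM90}.

Section~\ref{background} fixes the framework.
Section~\ref{contributions} contains the results and their proofs, and Section~\ref{conclusion} lists what is left open.

\section{Background}\label{background}

\subsection{Semantic structures}

\subsubsection{Definitions and properties}

\begin{definition}
A {\it semantic structure} is a triple $\langle \Fm, \Val, \models \rangle$ consisting of a set of formulas, a set of valuations, and a relation ${\models} \subseteq \Val \times \Fm$.
\end{definition}

\begin{notation}
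For $\Gamma \subseteq \Fm$, $M_\Gamma$ is the set of valuations that satisfy every member of $\Gamma$, and $M_\alpha := M_{\{\alpha\}}$.
For $V \subseteq \Val$, $T(V) := \{\alpha \in \Fm : V \subseteq M_\alpha\}$.
We put $\D := \{M_\Gamma : \Gamma \subseteq \Fm\}$ and $\Cn{\Gamma} := T(M_\Gamma)$.
For a relation $\ns$ on $\Pow(\Fm) \times \Fm$, we put $\Cq{\Gamma} := \{\alpha : \Gamma \ns \alpha\}$.
\end{notation}

\begin{definition}
We will refer to the following assumptions.
\begin{description}
\item[$(B1)$] There is a formula $\false$ with no model, and for all $\alpha, \beta$ there is a formula $\alpha \vee \beta$ with $M_{\alpha \vee \beta} = M_\alpha \cup M_\beta$.
\item[$(B2)$] For every $\alpha$, some formula has $\Val \setminus M_\alpha$ as its set of models.
\item[$(B3)$] If $M_\Gamma \subseteq \bigcup_{\delta \in \Delta} M_\delta$, then the same inclusion holds for some finite subsets of $\Gamma$ and $\Delta$.
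\end{description}
\end{definition}

Suppose $(B1)$ holds and put $\Gamma \vee \Delta := \{\gamma \vee \delta : \gamma \in \Gamma, \delta \in \Delta\}$.
Then $M_{\Gamma \vee \Delta} = M_\Gamma \cup M_\Delta$.
So $\D$ is the family of closed sets of a topology on $\Val$, and the sets $\Val \setminus M_\alpha$ form a basis.
The closure of $V$ is $\overline{V} = M_{T(V)}$.
Topological terms refer to this topology, which need not be Hausdorff.

\subsubsection{The classical, $\FOUR$, and $J_3$ structures}

Take the formulas built from a set $\mathcal{A}$ of atoms with $\mathit{true}$, $\false$, $\neg$, $\vee$, and $\wedge$.
A valuation $v$ of $\FOUR$ \cite{Bel77} gives each atom a subset of $\{0,1\}$.
It gives $\{1\}$ to $\mathit{true}$ and $\{0\}$ to $\false$.
Negation exchanges $0$ and $1$.
A disjunction receives $1$ iff some disjunct does, and $0$ iff both do; conjunction is dual.
Finally, $v \models \alpha$ iff $1 \in v(\alpha)$.
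The $J_3$ structure \cite{DdC70} keeps the valuations that give no atom the value $\emptyset$.
The classical structure keeps those that use only $\{0\}$ and $\{1\}$.

We call these three structures {\it standard}.
In each of them, $v(\alpha)$ depends only on the values of the atoms of $\alpha$, and it does so monotonically for inclusion.
They satisfy $(B1)$ and, by Tychonoff's theorem, $(B3)$.
The classical structure satisfies $(B2)$.
So do the other two if the language is enriched with the implication $\supset$ of \cite{AA98}, since $v \models \alpha \supset \false$ iff $v \not\models \alpha$.

\subsection{Choice functions and preference structures}

\begin{definition}
A {\it choice function} is a function $\mu$ from $\D$ to $\Pow(\Val)$ with $\mu(V) \subseteq V$.
It is {\it coherent} iff $\mu(V) \cap W \subseteq \mu(W)$ whenever $W \subseteq V$.
\end{definition}

\begin{definition}
An {\it ordered preference structure} is a triple $\R = \langle \mathcal{S}, l, \prec \rangle$, where $\mathcal{S}$ is a set of states, $l$ is any function from $\mathcal{S}$ to $\Val$, and $\prec$ is a transitive irreflexive relation on $\mathcal{S}$.
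We write $t \preceq s$ for ``$t \prec s$ or $t = s$'', and we put $L(V) := \{s \in \mathcal{S} : l(s) \in V\}$.

A state $s \in L(V)$ is {\it preferred} in $L(V)$ iff no $t \prec s$ is in $L(V)$.
The set of labels of such states is $\mu_\R(V)$.
We call $\R$ {\it smooth} iff, for all $V \in \D$ and $s \in L(V)$, some $t \preceq s$ is preferred in $L(V)$.

A state $s$ {\it avoids} a set $X \subseteq \Val$ iff no $t \preceq s$ is in $L(X)$.
\end{definition}

\subsection{Preferential and limit-preferential consequence relations}

\begin{definition}\label{families}
Let $\ns$ be a relation on $\Pow(\Fm) \times \Fm$.
\begin{description}
\item[$(0)$] It is {\it preferential} iff there is a coherent choice function $\mu$ such that $\Cq{\Gamma} = T(\mu(M_\Gamma))$ for all $\Gamma$.
\item[$(1)$] It is {\it smooth preferential} iff the same holds with $\mu = \mu_\R$ for a smooth ordered preference structure $\R$.
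\item[$(2)$] It is {\it limit-preferential} iff it equals $\ns_\R$ for an ordered preference structure $\R$. Here $\Gamma \ns_\R \alpha$ means that, for every $s \in L(M_\Gamma)$, some $t \preceq s$ in $L(M_\Gamma)$ avoids $M_\Gamma \setminus M_\alpha$.
\end{description}
\end{definition}

The first family is that of \cite{Ben05a}.
Under $(B1)$, the second is the family called LM preferential there, by a result of \cite{Sch00} which we will not need.
In Schlechta's terms, the third definition asks that $\alpha$ hold on a minimizing initial segment of $L(M_\Gamma)$.
A smooth preferential relation clearly belongs to both other families.

For an example, take the classical structure with atoms $p_0, p_1, \ldots$
Let $v_n$ satisfy exactly the atoms $p_i$ with $i < n$, and let $v$ satisfy all atoms.
Take the $v_n$ as states, with $v_m \prec v_n$ iff $m > n$.
No state is preferred in $L(\Val)$, yet the limit consequences of $\emptyset$ form the consistent set $T(v)$.
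On the other hand, $T(v) \ns_\R \false$, because no state is labelled by $v$.
So $\ns_\R$ violates the rule Cut below, and it is not preferential.

\subsection{The system $\mathbf{P}$ for sets of premises}

\begin{definition}
Assume $(B1)$.
The system $\Pinf$ consists of the following conditions, for all $\Gamma, \Delta \subseteq \Fm$:
\begin{description}
\item[$(P0)$] if $\Cn{\Gamma} = \Cn{\Delta}$, then $\Cq{\Gamma} = \Cq{\Delta}$;
\item[$(P1)$] $\Cn{\Cq{\Gamma}} = \Cq{\Gamma}$;
\item[$(P2)$] $\Gamma \subseteq \Cq{\Gamma}$;
\item[$(P3)$] $\Cq{\Gamma} \cap \Cq{\Delta} \subseteq \Cq{\Gamma \vee \Delta}$ \quad (Or);
\item[$(P4)$] if $\Gamma \subseteq \Cn{\Delta} \subseteq \Cq{\Gamma}$, then $\Cq{\Delta} \subseteq \Cq{\Gamma}$ \quad (Cut);
\item[$(P5)$] if $\Gamma \subseteq \Cn{\Delta} \subseteq \Cq{\Gamma}$, then $\Cq{\Gamma} \subseteq \Cq{\Delta}$ \quad (Cautious Monotonicity).
\end{description}
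The system $\Pmin$ consists of $(P0)$--$(P4)$.
\end{definition}

\begin{remark}\label{translation}
The relations satisfying $(P0)$--$(P2)$ correspond to the functions $f$ from $\D$ to $\D$ with $f(V) \subseteq V$, through $f(M_\Gamma) = M_{\Cq{\Gamma}}$ and $\Cq{\Gamma} = T(f(M_\Gamma))$.
The other conditions then read:
\begin{description}
\item[$(P3)$] $f(V \cup W) \subseteq f(V) \cup f(W)$;
\item[$(P4)$] if $f(V) \subseteq W \subseteq V$, then $f(V) \subseteq f(W)$;
\item[$(P5)$] if $f(V) \subseteq W \subseteq V$, then $f(W) \subseteq f(V)$.
\end{description}
For the relation defined by a choice function $\mu$, we have $f(V) = \overline{\mu(V)}$.
Coherence gives $\mu(V \cup W) \subseteq \mu(V) \cup \mu(W)$.
When $\mu(V) \subseteq W \subseteq V$, it also gives $\mu(V) \subseteq \mu(W)$, and smoothness gives the converse inclusion.
Hence preferential relations satisfy $\Pmin$, and smooth preferential relations satisfy $\Pinf$.
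\end{remark}

\begin{definition}
An {\it assertion} is a pair $(\Gamma, \alpha) \in \Pow(\Fm) \times \Fm$, and $\Gamma$ is its {\it premise set}.
A {\it base} is a set of assertions; in particular, a relation $\ns$ is a base.

We say that $\Pinf$ is {\it complete for} a base $K$ iff every assertion that belongs to all smooth preferential relations containing $K$ belongs to all relations that contain $K$ and satisfy $\Pinf$.
For $\Pmin$, replace ``smooth preferential'' by ``preferential''.
\end{definition}

The next definition is a liberal version of the normal conditions of \cite{Sch04, Ben05b}.

\begin{definition}
A {\it normal condition of size $\kappa$} has the form: for every family $(\Gamma_i)_{i < \kappa}$ of sets of formulas,
$\Phi\big((\Gamma_i)_{i<\kappa}, (\Cq{\Gamma_i})_{i<\kappa}\big)$ holds.
Here $\Phi$ is any relation that does not depend on $\ns$.

Two relations {\it agree on} $\G \subseteq \Pow(\Fm)$ iff they give the same consequences to every $\Gamma \in \G$.
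A relation is {\it $\kappa$-locally} in a family iff, on each $\G$ of cardinality at most $\kappa$, it agrees with some member of the family.
\end{definition}

If a relation is $\kappa$-locally in a family, then it satisfies every normal condition of size $\kappa$ that holds throughout the family.
The conditions of $\Pinf$ are normal, of size at most $3$.

\section{Contributions}\label{contributions}

With no assumption on the semantic structure, we characterize:
\begin{itemize}
\item the limit-preferential relations, and the least one containing a given base (Section~\ref{limitcase});
\item the relations that are $n$-locally limit-preferential for every finite $n$ (Section~\ref{limitcase}).
\end{itemize}
Under $(B1)$ and $(B2)$, the first characterization needs no induction.
Under $(B1)$, we determine:
\begin{itemize}
\item the sizes of bases for which $\Pinf$ and $\Pmin$ are complete (Section~\ref{smoothcase});
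\item the structures in which these systems are characterizations (Section~\ref{smoothcase}).
\end{itemize}
Section~\ref{standardcase} computes the threshold in the standard structures.
Section~\ref{sharp} rules out two simplifications of the results of Section~\ref{limitcase}.

\subsection{The limit case}\label{limitcase}

In this section, $\langle \Fm, \Val, \models \rangle$ is an arbitrary semantic structure.

\begin{notation}
For an assertion $e = (\Delta, \beta)$, put $B_e := M_\Delta$ and $A_e := M_\Delta \setminus M_\beta$.
Thus $A_e$ is the set of exceptions to $e$.
For a finite, possibly empty, set $J$ of assertions, put $A_J := \bigcup_{e \in J} A_e$ and $B_J := \bigcup_{e \in J} B_e$.
\end{notation}

\begin{definition}
Let $K$ be a base.
We define, simultaneously for all $Z \subseteq \Val$,
\begin{align*}
H_0(Z) &:= Z, \\
H_{\xi+1}(Z) &:= H_\xi(Z) \cup \bigcup \{A_e : e \in K \text{ and } B_e \subseteq H_\xi(Z \cup A_e)\},
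\end{align*}
taking unions at limit ordinals.
This increasing sequence of functions is eventually constant, and $H_\infty$ denotes its final value.
\end{definition}

Informally, $v \in H_\infty(Z)$ means that $K$ forces every state labelled by $v$ to be at best as good as some state of $L(Z)$.
The first step is simply
$$H_1(Z) = Z \cup \bigcup \{M_\Delta : (\Delta, \beta) \in K \text{ and } M_\Delta \cap M_\beta \subseteq Z\}.$$

\begin{definition}\label{yields}
Let $K$ be a base and $h$ a function from sets of valuations to sets of valuations.
We say that $K$ {\it yields $(\Gamma, \alpha)$ modulo $h$} iff there is a finite $J \subseteq K$ such that
$$B_J \subseteq h(M_\Gamma \cup A_J) \qquad \text{and} \qquad M_\Gamma \setminus M_\alpha \subseteq h(A_J).$$
For a relation $\ns$ and $\xi \in \{0, 1, \infty\}$, consider the following condition, in which $H_\xi$ is computed from the base $\ns$:
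\begin{description}
\item[$(L_\xi)$] if $\ns$ yields $(\Gamma, \alpha)$ modulo $H_\xi$, then $\Gamma \ns \alpha$.
\end{description}
\end{definition}

Clearly, $(L_\infty)$ implies $(L_1)$, which implies $(L_0)$.
For single classical premises, yielding modulo $H_0$ is Adams's criterion \cite{Ada75}.

In the classical structure, $(L_1)$ can be written with $\vdash$ and $\ns$ alone.
Indeed, the sets $A_J$, $B_J$, $M_\Gamma \cup A_J$, and $M_\Gamma \setminus M_\alpha$ are defined by sets of formulas obtained with $\neg$ and $\vee$.
Moreover, $M_\Theta \subseteq H_1(M_\Sigma)$ says that every maximal consistent extension of $\Theta$ includes either $\Sigma$ or some $\Delta$ for which there is $\beta$ with $\Delta \ns \beta$ and $\Sigma \subseteq \Cn{\Delta \cup \{\beta\}}$.

Here is the main result.

\begin{proposition}\label{main}
Let $\langle \Fm, \Val, \models \rangle$ be a semantic structure, $K$ a base, and $\ns$ a relation on $\Pow(\Fm) \times \Fm$. Then,
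\begin{description}
\item[$(0)$] the assertions that $K$ yields modulo its function $H_\infty$ form the least limit-preferential relation containing $K$;
\item[$(1)$] $\ns$ is limit-preferential iff $(L_\infty)$ holds;
\item[$(2)$] $\ns$ is $n$-locally limit-preferential for every finite $n$ iff $(L_0)$ holds.
\end{description}
Suppose $(B1)$ and $(B2)$ hold. Then,
\begin{description}
\item[$(3)$] $\ns$ is limit-preferential iff $(L_1)$ holds.
\end{description}
\end{proposition}

The proof is given at the end of this section, after one definition and two lemmas.

\begin{definition}
A {\it domain} for a base $K$ is a family $\mathbf{B} \subseteq \Pow(\Val)$ that is closed under finite unions and contains $\emptyset$, every member of $\D$, and every $A_e$ with $e \in K$.
A {\it hull} for $K$ on $\mathbf{B}$ is a function $h$ from $\mathbf{B}$ to $\Pow(\Val)$ such that, for all $Z, Z' \in \mathbf{B}$ and $e \in K$:
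\begin{description}
\item[$(h0)$] $Z \subseteq h(Z)$;
\item[$(h1)$] if $Z \subseteq Z'$, then $h(Z) \subseteq h(Z')$;
\item[$(h2)$] if $B_e \subseteq h(Z \cup A_e)$, then $A_e \subseteq h(Z)$.
\end{description}
\end{definition}

By induction on $\xi$, each $H_\xi$ satisfies $(h0)$ and $(h1)$ and is pointwise included in every hull for $K$ on $\Pow(\Val)$.
As the sequence is constant from $H_\infty$ on, $H_\infty$ satisfies $(h2)$.
So it is the least hull for $K$ on $\Pow(\Val)$.

\begin{lemma}\label{sound}
Let $\R$ be an ordered preference structure and $K$ a base included in $\ns_\R$.
If $K$ yields $(\Gamma, \alpha)$ modulo $H_\infty$, then $\Gamma \ns_\R \alpha$.
\end{lemma}

\begin{proof}
For $Z \subseteq \Val$, let $h(Z)$ be the set of all $v$ such that, for every state $s$ labelled by $v$, some $t \preceq s$ is in $L(Z)$.
We will show:
\begin{description}
\item[$(0)$] if $s$ avoids $Z$, then so does every $t \preceq s$, and $s$ avoids $h(Z)$;
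\item[$(1)$] if $J \subseteq K$ is finite, $Y \subseteq \Val$, $B_J \subseteq h(Y \cup A_J)$, and $s$ does not avoid $A_J$, then some $t \preceq s$ in $L(Y)$ avoids $A_J$;
\item[$(2)$] $h$ is a hull for $K$ on $\Pow(\Val)$.
\end{description}

{\it Proof of $(0)$.} Both claims follow from the transitivity of $\preceq$.

{\it Proof of $(1)$.}
There are states $t \preceq s$ in $L(Y \cup A_J)$.
Choose one that avoids $A_e$ for as many $e \in J$ as possible.
Suppose it does not avoid $A_e$ for some $e \in J$.
Then some $t_1 \preceq t$ is in $L(A_e) \subseteq L(B_e)$.
As $e$ belongs to $\ns_\R$, some $t_2 \preceq t_1$ in $L(B_e)$ avoids $A_e$.
As $B_e \subseteq h(Y \cup A_J)$, some $t_3 \preceq t_2$ is in $L(Y \cup A_J)$.
By $(0)$, $t_3$ avoids $A_e$ and every set that $t$ avoids, contrary to the choice of $t$.
So $t$ avoids $A_J$.
In particular, $l(t) \notin A_J$, and thus $t \in L(Y)$.

{\it Proof of $(2)$.}
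Conditions $(h0)$ and $(h1)$ are clear.
For $(h2)$, apply $(1)$ with $J = \{e\}$ and $Y = Z$ to each $s \in L(A_e)$.

Now let $J$ witness that $K$ yields $(\Gamma, \alpha)$ modulo $H_\infty$.
By $(2)$, we have $B_J \subseteq h(M_\Gamma \cup A_J)$ and $M_\Gamma \setminus M_\alpha \subseteq h(A_J)$.
Let $s \in L(M_\Gamma)$.
Some $t \preceq s$ in $L(M_\Gamma)$ avoids $A_J$: either $s$ itself does, or $(1)$ applies.
By $(0)$, $t$ avoids $h(A_J)$, hence also $M_\Gamma \setminus M_\alpha$.
\end{proof}

The second lemma builds a preference structure from any hull.
Each state records a set $Z$ of valuations that have been left behind for good.
To validate an assertion $e$, we move to a state that adds $A_e$ to $Z$.
The difficulty is to do so without validating unwanted assertions about another set $Y \in \D$.
We use one component for each $Y$.
In that component, $Z$ either stays negligible with respect to $Y$ or absorbs all of $Y$ in a single move.

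\begin{lemma}\label{construction}
Let $K$ be a base and $h$ a hull for $K$ on a domain $\mathbf{B}$.
Then there is an ordered preference structure $\R$ such that:
\begin{description}
\item[$(0)$] $K$ is included in $\ns_\R$;
\item[$(1)$] if $\Gamma \ns_\R \alpha$, then $K$ yields $(\Gamma, \alpha)$ modulo $h$.
\end{description}
\end{lemma}

\begin{proof}
For $Y \in \D$, call a set $Z$ {\it $Y$-small} iff $Z = A_J$ for a finite $J \subseteq K$ with $B_J \subseteq h(Y \cup A_J)$.
The empty set is $Y$-small.
The states of $\R$ are the tuples $(Y, Z, v, k) \in \D \times \mathbf{B} \times \Val \times \mathbb{N}$ such that
$$v \notin h(Z), \quad \text{and either } Y \subseteq Z \text{ or } Z \text{ is } Y\text{-small}.$$
The label of $(Y,Z,v,k)$ is $v$, and
$$(Y', Z', v', k') \prec (Y, Z, v, k) \quad \text{iff} \quad Y' = Y,\ Z' \supseteq Z, \text{ and } k' > k.$$
This relation is transitive and irreflexive.
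By $(h0)$, the state $(Y,Z,v,k)$ avoids $Z$.

{\it Proof of $(0)$.}
Let $e \in K$ and $s \in L(B_e)$.
We need a state $t \preceq s$ in $L(B_e)$ that avoids $A_e$.
If $s$ avoids $A_e$, take $t = s$.
Otherwise, there is a state $(Y,Z,v,k) \preceq s$ with $v \in A_e$.
Since $v \notin h(Z)$, condition $(h2)$ gives
\begin{equation}\label{escape}
B_e \not\subseteq h(Z \cup A_e).
\end{equation}

Case 1: $B_e \not\subseteq h(Y \cup Z \cup A_e)$.
Put $Z' := Y \cup Z \cup A_e$.

Case 2: $B_e \subseteq h(Y \cup Z \cup A_e)$.
Put $Z' := Z \cup A_e$.
By \eqref{escape}, $Y \not\subseteq Z$.
So $Z$ is $Y$-small, say with witness $J$.
By $(h1)$ and the hypothesis of this case, $J \cup \{e\}$ witnesses that $Z'$ is $Y$-small.

In both cases, there is $w \in B_e \setminus h(Z')$, and $t := (Y, Z', w, k+1)$ is a state.
We have $t \prec s$ and $t \in L(B_e)$, and $t$ avoids $Z' \supseteq A_e$.

{\it Proof of $(1)$.}
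Suppose $K$ does not yield $(\Gamma, \alpha)$ modulo $h$.
Put $Y := M_\Gamma$ and $X := M_\Gamma \setminus M_\alpha$.
Then $X \not\subseteq h(Z)$ for every $Y$-small $Z$.
In particular, there is a state $s = (Y, \emptyset, v, 0)$ with $v \in X \subseteq Y$.

Let $t = (Y, Z, w, k) \preceq s$ be any state with $w \in Y$.
As $w \notin Z$, we have $Y \not\subseteq Z$, so $Z$ is $Y$-small.
Choose $x \in X \setminus h(Z)$.
Then $(Y, Z, x, k+1)$ is a state of $L(X)$ below $t$.
Thus no such $t$ avoids $X$, and $\Gamma \ns_\R \alpha$ fails.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{main}]
{\it Proof of $(0)$.}
Let $K^*$ be the set of assertions that $K$ yields modulo $H_\infty$.
By Lemma~\ref{sound}, every limit-preferential relation containing $K$ contains $K^*$.
By Lemma~\ref{construction} with $h = H_\infty$, one of these relations is included in $K^*$, and so equals $K^*$.

{\it Proof of $(1)$.}
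Apply $(0)$ to the base $\ns$.

{\it Proof of $(2)$.} Direction: ``$\rightarrow$''.
An instance of $(L_0)$ mentions finitely many premise sets, and by $(1)$ it holds in every limit-preferential relation.

Direction: ``$\leftarrow$''.
Let $\G \subseteq \Pow(\Fm)$ be finite, and let $K$ consist of the assertions of $\ns$ whose premise set is in $\G$.
For $Z \subseteq \Val$, call a finite $J \subseteq K$ {\it $Z$-bounded} iff $B_J \subseteq Z \cup A_J$.
In that case $Z \cup A_J = Z \cup B_J$.
The empty set is $Z$-bounded, so is the union of two $Z$-bounded sets, and there are only finitely many sets $B_J$.
Hence we can choose a $Z$-bounded set $J(Z)$ such that
$$h(Z) := Z \cup A_{J(Z)}$$
includes $A_J$ for every $Z$-bounded $J$.

The function $h$ satisfies $(h0)$.
It satisfies $(h1)$, because a $Z$-bounded set is $Z'$-bounded when $Z \subseteq Z'$.
If $e \in K$ and $B_e \subseteq h(Z \cup A_e)$, then $J(Z \cup A_e) \cup \{e\}$ is $Z$-bounded, which gives $(h2)$.
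Let $\R$ be provided by Lemma~\ref{construction}.

Suppose $\Gamma \ns_\R \alpha$.
Then $K$ yields $(\Gamma, \alpha)$ modulo $h$, say with witness $J$.
The set $J' := J \cup J(M_\Gamma \cup A_J) \cup J(A_J)$ satisfies $B_{J'} \subseteq M_\Gamma \cup A_{J'}$ and $M_\Gamma \setminus M_\alpha \subseteq A_{J'}$.
By $(L_0)$, $\Gamma \ns \alpha$.
So $\ns_\R$ contains $K$ and is included in $\ns$, and the two relations agree on $\G$.

{\it Proof of $(3)$.} Direction: ``$\rightarrow$''.
This follows from $(1)$.

Direction: ``$\leftarrow$''.
By $(B1)$ and $(B2)$, $\D$ is a domain for the base $\ns$.
We show that the restriction of $H_1$ to $\D$ satisfies $(h2)$.
Let $Z \in \D$, let $e$ be an assertion of $\ns$ with $B_e \subseteq H_1(Z \cup A_e)$, and let $v \in A_e \setminus Z$.
As $Z \in \D$, there is $\alpha$ with $Z \subseteq M_\alpha$ and $v \notin M_\alpha$.
By $(B1)$ and $(B2)$, there is $\Gamma$ with
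$$M_\Gamma = Z \cup (A_e \setminus M_\alpha).$$
Then $M_\Gamma \cup A_e = Z \cup A_e$ and $M_\Gamma \setminus M_\alpha \subseteq A_e$.
So $(L_1)$, with $J = \{e\}$, gives $\Gamma \ns \alpha$.
Since $M_\Gamma \cap M_\alpha = Z$, we get $v \in M_\Gamma \subseteq H_1(Z)$.

Thus $H_1$ is a hull on $\D$.
Lemma~\ref{construction} provides $\R$ such that $\ns_\R$ contains $\ns$ and, by $(L_1)$, is included in $\ns$.
\end{proof}

\subsection{The preferential and smooth preferential cases}\label{smoothcase}

In this section, $(B1)$ is assumed.

\begin{definition}
The {\it Baire number} $\bn$ of the semantic structure is the least cardinal $\kappa$ such that, for some subspace $F \in \D$, a non-empty open subset of $F$ is covered by $\kappa$ nowhere dense subsets of $F$.
If there is no such cardinal, we put $\bn := \infty$, which counts as greater than every cardinal.
\end{definition}

A finite union of nowhere dense sets is nowhere dense.
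So $\bn$ is never finite, and $\bn = \infty$ when $\Val$ is finite.

\begin{proposition}\label{baire}
Let $\langle \Fm, \Val, \models \rangle$ be a semantic structure satisfying $(B1)$, and $\kappa$ a cardinal.
The following are equivalent:
\begin{description}
\item[$(0)$] $\kappa < \bn$;
\item[$(1)$] if $\ns$ satisfies $\Pinf$ and $\G \subseteq \Pow(\Fm)$ has cardinality at most $\kappa$, then some smooth preferential relation is included in $\ns$ and agrees with $\ns$ on $\G$;
\item[$(2)$] $\Pinf$ is complete for every base with at most $\kappa$ premise sets.
\end{description}
The same holds with $\Pmin$ and ``preferential'' in place of $\Pinf$ and ``smooth preferential''.
\end{proposition}

We first prove two lemmas.
The first says that Cut and Or force Coherence to hold outside a nowhere dense set.

\begin{lemma}\label{generic}
Let $\ns$ satisfy $\Pmin$, let $f$ be as in Remark~\ref{translation}, and let $\mathbf{G} \subseteq \D$ have cardinality less than $\bn$.
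Then there is a function $g$ from $\D$ to $\Pow(\Val)$ such that, for all $U, V \in \D$:
\begin{description}
\item[$(0)$] $g(V)$ is a dense subset of $f(V)$;
\item[$(1)$] if $f(U) = f(V)$, then $g(U) = g(V)$;
\item[$(2)$] if $W \in \mathbf{G}$ and $W \subseteq V$, then $g(V) \cap W \subseteq f(W)$.
\end{description}
\end{lemma}

\begin{proof}
For $F, W \in \D$, let $I(F,W)$ be the interior of $F \cap W$ in the subspace $F$.
The set $N(F,W) := (F \cap W) \setminus I(F,W)$ is closed and nowhere dense in $F$.
Put
$$g(V) := f(V) \setminus \bigcup_{W \in \mathbf{G}} N(f(V), W).$$
Then $(0)$ holds by the definition of $\bn$, and $(1)$ is clear.

For $(2)$, let $X := f(V) \setminus I(f(V), W)$.
We have $X \in \D$ and $f(V) \subseteq W \cup X \subseteq V$.
By $(P4)$ and $(P3)$,
$$f(V) \subseteq f(W \cup X) \subseteq f(W) \cup f(X) \subseteq f(W) \cup X.$$
Therefore $g(V) \cap W \subseteq I(f(V), W) \subseteq f(W)$.
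\end{proof}

\begin{lemma}\label{smoothmodel}
In the situation of Lemma~\ref{generic}, there is a coherent choice function $\mu$ such that $g(W) \subseteq \mu(W)$ for all $W \in \D$ and $\mu(W) \subseteq f(W)$ for all $W \in \mathbf{G}$.
If $\ns$ satisfies $\Pinf$, we can take $\mu = \mu_\R$ for a smooth ordered preference structure $\R$.
\end{lemma}

\begin{proof}
For the first claim, we restrict the construction $\mu_f$ of \cite{Ben05a} to $\mathbf{G}$:
$$\mu(V) := V \setminus \bigcup \{W \setminus f(W) : W \in \mathbf{G},\ W \subseteq V\}.$$
This function is coherent, and $\mu(W) \subseteq f(W)$ for $W \in \mathbf{G}$.
By Lemma~\ref{generic}~$(2)$, $g(V) \subseteq \mu(V)$ for all $V \in \D$.

Now suppose $(P5)$ holds too.
The states of $\R$ are the pairs $(V, v)$ with $V \in \D$ and $v \in g(V)$.
The label of $(V,v)$ is $v$, and
$$(U, u) \prec (V, v) \quad \text{iff} \quad V \subseteq U \text{ and } u \notin V.$$
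This relation is transitive and irreflexive.
Let $W \in \D$.
We will show:
\begin{description}
\item[$(0)$] if $(U,u) \in L(W)$ and $W \subseteq U$, then $(U,u)$ is preferred in $L(W)$;
\item[$(1)$] if $(U,u) \in L(W)$, then either some $t \prec (U,u)$ is preferred in $L(W)$, or $(U \cup W, u)$ is a state.
\end{description}

{\it Proof of $(0)$.} The label of any $t \prec (U,u)$ lies outside $U$, hence outside $W$.

{\it Proof of $(1)$.}
Case 1: $f(U \cup W) \not\subseteq U$.
As $U$ is closed and $g(U \cup W)$ is dense in $f(U \cup W)$, there is $w \in g(U \cup W) \setminus U$.
Then $w \in W$ and $(U \cup W, w) \prec (U,u)$.
By $(0)$, this state is preferred in $L(W)$.

Case 2: $f(U \cup W) \subseteq U$.
By $(P4)$ and $(P5)$, $f(U \cup W) = f(U)$.
So $u \in g(U) = g(U \cup W)$, which ends the proof of $(1)$.

We check smoothness.
Suppose $(V,v) \in L(W)$ is not preferred in $L(W)$, and take $(U,u) \prec (V,v)$ in $L(W)$.
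In the first alternative of $(1)$, we are done by transitivity.
In the second, $(U \cup W, u) \prec (V,v)$, and this state is preferred in $L(W)$ by $(0)$.

By $(0)$, $(W,w)$ is preferred in $L(W)$ for each $w \in g(W)$.
So $g(W) \subseteq \mu_\R(W)$.
Finally, let $W \in \mathbf{G}$ and let $(U,u)$ be preferred in $L(W)$.
By $(1)$, $u \in g(U \cup W) \cap W$.
By Lemma~\ref{generic}~$(2)$, $u \in f(W)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{baire}]
We treat the two systems together.

{\it From $(0)$ to $(1)$.}
Apply Lemma~\ref{smoothmodel} to $\mathbf{G} := \{M_\Gamma : \Gamma \in \G\}$.
By density, $T(g(M_\Gamma)) = T(f(M_\Gamma)) = \Cq{\Gamma}$.
Hence $T(\mu(M_\Gamma)) \subseteq \Cq{\Gamma}$ for all $\Gamma$, with equality when $\Gamma \in \G$.

{\it From $(1)$ to $(2)$.}
Suppose $\ns$ contains $K$, satisfies the system, and omits $(\Gamma, \alpha)$.
Let $\G$ be the set of premise sets of $K$.
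The relation provided by $(1)$ contains $K$ and omits $(\Gamma, \alpha)$.

{\it From $(2)$ to $(0)$.}
Suppose $\bn \leq \kappa$.
Then there are $F \in \D$, a formula $\alpha$, and closed nowhere dense subsets $N_i$ of $F$, for $i < \kappa$, such that
$$\emptyset \neq F \setminus M_\alpha \subseteq \bigcup_{i < \kappa} N_i.$$
Let $K := \{(T(N_i), \false) : i < \kappa\}$.
If the relation defined by a coherent $\mu$ contains $K$, then $\mu(F) \cap N_i \subseteq \mu(N_i) = \emptyset$ for all $i$, so $\mu(F) \subseteq M_\alpha$.
Thus $(T(F), \alpha)$ belongs to every preferential relation containing $K$, and in particular to every smooth one.

Now put $f(V) := \overline{I(F,V)}$, with $I$ as in the proof of Lemma~\ref{generic}.
We have $f(V) \subseteq V$.
If $f(V) \subseteq W \subseteq V$, then $I(F,W) = I(F,V)$, so $(P4)$ and $(P5)$ hold.
For $(P3)$, let $O := I(F, V \cup W)$.
The set $O \setminus W$ is open in $F$ and included in $V$, so its closure is included in $f(V)$.
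The rest of $O$, outside this closure, is open in $F$ and included in $W$, so it is included in $f(W)$.
Hence $\overline{O} \subseteq f(V) \cup f(W)$.

So the relation defined by $f$ satisfies $\Pinf$.
It contains $K$, since $f(N_i) = \emptyset$.
It omits $(T(F), \alpha)$, since $f(F) = F$.
Therefore neither system is complete for $K$.
\end{proof}

It follows that, below the Baire number, no valid condition can strengthen these systems.

\begin{proposition}\label{dichotomy}
Let $\langle \Fm, \Val, \models \rangle$ be a semantic structure satisfying $(B1)$. Then,
\begin{description}
\item[$(0)$] every normal condition of size less than $\bn$ that holds in all smooth preferential relations follows from $\Pinf$;
\item[$(1)$] if $\bn = \infty$, then $\Pinf$ characterizes the smooth preferential relations;
\item[$(2)$] if $\bn \neq \infty$, then no set of normal conditions, each of size less than $\bn$, characterizes them.
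\end{description}
The same holds for $\Pmin$ and the preferential relations.
\end{proposition}

\begin{proof}
By Proposition~\ref{baire}, a relation satisfying the system is $\kappa$-locally in the family for every $\kappa < \bn$.
This gives $(0)$, and it gives $(1)$ if we take $\G = \Pow(\Fm)$.
Suppose a set of conditions as in $(2)$ characterizes the family.
By $(0)$, every relation satisfying the system is then in the family.
So the system is complete for every base, and $\bn = \infty$ by Proposition~\ref{baire}.
\end{proof}

In particular, both families have purely syntactic characterizations in $\FOUR$ and $J_3$ over finitely many atoms, although choice functions need not preserve definability there.

\subsection{The classical, $\FOUR$, and $J_3$ cases}\label{standardcase}

The cardinal $\cov$ is the least number of nowhere dense sets that cover the Cantor space.
It equals $\aleph_1$ under the Continuum Hypothesis.
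It exceeds $\aleph_1$ under Martin's Axiom with $2^{\aleph_0} > \aleph_1$.

We also use the following standard fact (see e.g.\ \cite{BJ95}).
Let $Q$ be a non-empty preordered set, and consider $\kappa$ dense subsets of $Q$.
Then some filter of $Q$ meets all of them, provided that $\kappa \leq \aleph_0$, or that $Q$ is countable and $\kappa < \cov$.

\begin{proposition}\label{values}
Let $\langle \Fm, \Val, \models \rangle$ be a semantic structure satisfying $(B1)$ and $(B3)$. Then,
\begin{description}
\item[$(0)$] $\bn > \aleph_0$, and if $\Fm$ is countable, then $\bn \geq \cov$.
\end{description}
Suppose the structure is standard. Then,
\begin{description}
\item[$(1)$] if $\mathcal{A}$ is finite, then $\bn = \infty$;
\item[$(2)$] if $\mathcal{A}$ is countably infinite, then $\bn = \cov$;
\item[$(3)$] if $\mathcal{A}$ is uncountable, then $\bn = \aleph_1$.
\end{description}
\end{proposition}

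\begin{proof}
{\it Proof of $(0)$.}
Let $F \in \D$ with $F \not\subseteq M_\alpha$, and let $N_i$, for $i < \kappa$, be nowhere dense in $F$.
Suppose that $\kappa \leq \aleph_0$, or that $\Fm$ is countable and $\kappa < \cov$.
Put
$$Q := \{\beta \in \Fm : M_\alpha \subseteq M_\beta \text{ and } F \not\subseteq M_\beta\}, \qquad \beta' \leq \beta \ \text{ iff } \ M_\beta \subseteq M_{\beta'}.$$
Each set $Q_i := \{\beta \in Q : N_i \subseteq M_\beta\}$ is dense in $Q$.
Indeed, given $\beta \in Q$, there is $v \in F \setminus M_\beta$ outside $\overline{N_i}$.
Some $\gamma \in T(N_i)$ is not satisfied by $v$, and $\beta \vee \gamma$ is a member of $Q_i$ below $\beta$.

Take a non-empty filter $G$ that meets every $Q_i$.
Finitely many members of $G$ have a lower bound in $Q$, so their sets of models do not cover $F$.
By $(B3)$, some $v \in F$ satisfies no member of $G$.
This $v$ lies in $F \setminus M_\alpha$ and in no $N_i$.

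{\it Proof of $(1)$.} Here $\Val$ is finite.

{\it Proof of $(2)$.}
Let $F$ be the set of models of $\{p \vee \neg p : p \in \mathcal{A}\}$.
The classical valuations form a subspace $C$ of $F$, homeomorphic to the Cantor space.
Cover $C$ by $\cov$ sets $N_i$ that are nowhere dense in $C$.
They are nowhere dense in $F$, and so are their closures.
For each $v \in F$, there is $c \in C$ with $c(p) \subseteq v(p)$ for all atoms $p$.
By monotonicity, $v$ satisfies every formula that $c$ satisfies, i.e.\ $v \in \overline{\{c\}}$.
So the sets $\overline{N_i}$ cover $F$, and $\bn \leq \cov$.
The converse inequality is in $(0)$.

{\it Proof of $(3)$.}
Choose distinct atoms $p_{n,\xi}$, for $n \in \mathbb{N}$ and $\xi < \omega_1$.
Let $F$ be the set of models of all the formulas $\neg p_{n,\xi} \vee \neg p_{n,\eta}$ with $\xi \neq \eta$.
It is not empty.
Let $N_\xi$ be the closed set of those $v \in F$ that satisfy $\neg p_{n,\xi}$ for all $n$.
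For each $n$, a member of $F$ fails to satisfy $\neg p_{n,\xi}$ for at most one $\xi$.
So the $N_\xi$ cover $F$.

Let $v \in F \setminus M_\alpha$ and $\xi < \omega_1$.
Choose $n$ such that no $p_{n,\eta}$ occurs in $\alpha$.
Modify $v$ by giving the value $\{1\}$ to $p_{n,\xi}$ and the value $\{0\}$ to each $p_{n,\eta}$ with $\eta \neq \xi$.
The result lies in $F \setminus M_\alpha$ but not in $N_\xi$.
So each $N_\xi$ is nowhere dense in $F$, and $\bn \leq \aleph_1$.
We conclude by $(0)$.
\end{proof}

Propositions~\ref{baire} and \ref{values} together give the following.

\begin{proposition}
In every semantic structure satisfying $(B1)$ and $(B3)$, the systems $\Pinf$ and $\Pmin$ are complete for all bases with countably many premise sets.
In the standard structures over a countably infinite set of atoms, each of them is complete for all bases with at most $\kappa$ premise sets iff $\kappa < \cov$.
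For $\kappa = \aleph_1$, this completeness is independent of ZFC, provided ZFC is consistent.
\end{proposition}

\subsection{Two impossible simplifications}\label{sharp}

The condition $(L_1)$ contains an existential quantifier over premise sets, inside $H_1$.
Small normal conditions cannot replace it, even in a countable language.
The next result is of the same kind as the impossibility theorems of \cite{Sch04, Ben05b}.
Its bound is optimal: there are only $2^{\aleph_0}$ premise sets, so every family is trivially characterized by a normal condition of that size.

\begin{proposition}\label{nonormal}
Consider the classical structure over a countably infinite set of atoms.
There is a relation that is $\kappa$-locally smooth preferential for every $\kappa < 2^{\aleph_0}$, but is neither preferential nor limit-preferential.
Hence none of the three families of Definition~\ref{families} is characterized by normal conditions of sizes less than $2^{\aleph_0}$.
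\end{proposition}

\begin{proof}
Here $\Val$ is the Cantor space.
By the Cantor--Bendixson theorem, each $V \in \D$ has a closed subset $V^*$ without isolated points such that $V \setminus V^*$ is countable.
Every non-empty open subset of $V^*$ has cardinality $2^{\aleph_0}$.
Fix a valuation $y$, and let $\Cq{\Gamma} := T(f(M_\Gamma))$, where
$$f(V) := \begin{cases}
V^* & \text{if $V$ is uncountable,} \\
\{y\} & \text{if $V$ is countable and $y \in V$,} \\
V & \text{otherwise.}
\end{cases}$$

Let $\mathbf{G} \subseteq \D$ have cardinality less than $2^{\aleph_0}$.
Then so does $N := \{y\} \cup \bigcup_{V \in \mathbf{G}} (V \setminus V^*)$.
Take the valuations as states and arrange them in three levels: $\Val \setminus N$ is best, then comes $y$, and then $N \setminus \{y\}$.
This gives a smooth ordered preference structure $\R$.
If $V \in \mathbf{G}$ is uncountable, then $\mu_\R(V) = V^* \setminus N$, which is dense in $V^*$.
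If $V \in \mathbf{G}$ is countable, then $V \subseteq N$ and $\mu_\R(V) = f(V)$.
This proves the local claim.

Now choose $\alpha$ with $M_\alpha \neq \emptyset$ and $y \notin M_\alpha$, and put $V := M_\alpha \cup \{y\}$.
Then $f(V) = M_\alpha$, and $f(\{x,y\}) = \{y\}$ for every $x \in M_\alpha$.

Suppose a coherent $\mu$ defines $\ns$.
Then $\mu(V) \cap \{x,y\} \subseteq \{y\}$ for all $x \in M_\alpha$.
So $\mu(V) \subseteq \{y\}$, which contradicts $\overline{\mu(V)} = M_\alpha$.

Suppose $\ns$ is limit-preferential.
Since $f(\{y\}) \neq \emptyset$, some state $s$ is labelled by $y$.
Since $T(V) \ns \alpha$, some $t \preceq s$ avoids $\{y\}$ and has a label $x \in M_\alpha$.
Since $T(\{x,y\}) \ns \neg\alpha$, some $t' \preceq t$ is labelled by $y$.
This is a contradiction.
\end{proof}

The second result shows that $(B2)$ cannot be dropped from Proposition~\ref{main}~$(3)$.

\begin{proposition}
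There is a countable semantic structure satisfying $(B1)$ in which some relation satisfies $(L_1)$ and is not limit-preferential.
\end{proposition}

\begin{proof}
Let $S$ be the set of non-empty finite sequences $((n_1,i_1), \ldots, (n_k,i_k))$ of pairs of natural numbers with $n_1 > \cdots > n_k$.
The {\it height} of such a sequence is $n_k$.
Let $\Val := S \cup \{a,b\}$, where $a$ and $b$ are new.
Call a subset of $\Val$ {\it tall} iff it contains sequences of unbounded height.

The formulas are $\false$ and the $\alpha_E$, where $E \subseteq S \cup \{b\}$ is finite and contains the non-empty prefixes of its sequences.
We put $M_{\alpha_E} := \Val \setminus E$.
Then $(B1)$ holds.
The non-empty members of $\D$ are the sets that contain $a$ and are closed under extension of sequences.
Let $\Gamma \ns \alpha$ hold iff either $M_\Gamma = \emptyset$, or else $\alpha = \alpha_E$ and $b \in E \cap M_\Gamma$ implies that $M_\Gamma$ is tall.

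{\it The condition $(L_1)$ holds.}
For each assertion $e$ of $\ns$, the set $A_e$ is finite and omits $a$, and $B_e$ is empty or contains $a$.
So $H_1(Z) = Z$ whenever $a \notin Z$.
Moreover, if all heights in $Z$ are less than $m$, then all heights in $H_1(Z)$ are at most $m$.
Indeed, if $B_e$ contains a sequence of height greater than $m$, then it contains infinitely many of height $m$, so $B_e \not\subseteq Z \cup A_e$.

Let $J$ witness that $\ns$ yields $(\Gamma, \alpha)$ modulo $H_1$, where $M_\Gamma \neq \emptyset$.
Then $M_\Gamma \setminus M_\alpha \subseteq A_J$ and $a \notin A_J$, so $\alpha$ is some $\alpha_E$.
Suppose $b \in E \cap M_\Gamma$.
Then $b \in A_e$ for some $e \in J$, so $B_e$ is tall.
Hence $H_1(M_\Gamma \cup A_J)$ is tall, then so is $M_\Gamma \cup A_J$, and then so is $M_\Gamma$.
Thus $\Gamma \ns \alpha$.

{\it The condition $(L_\infty)$ fails.}
For each $\sigma \in S$, there is an assertion $e$ of $\ns$ such that $A_e = \{\sigma\}$ and $B_e$ consists of $a$, $\sigma$, and the proper extensions of $\sigma$.
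Those extensions have smaller height.
By induction on the height, $(h1)$ and $(h2)$ give $S \subseteq H_\infty(\{a\})$.
So $H_\infty(\{a,b\}) = \Val$.
The assertion $(\emptyset, \alpha_{\{b\}})$ belongs to $\ns$, and it therefore witnesses that $\ns$ yields $(T(\{a,b\}), \alpha_{\{b\}})$ modulo $H_\infty$.
The latter assertion is not in $\ns$, as $\{a,b\}$ is not tall.
We conclude by Proposition~\ref{main}~$(1)$.
\end{proof}

\section{Conclusion}\label{conclusion}

The limit variant over transitive irreflexive preferences has a representation theorem in every semantic structure, for arbitrary sets of premises.
The characterizing condition is Adams's rule taken modulo a hull.
For the preferential and smooth preferential relations, in structures with disjunction and falsum, the familiar rules are complete up to an exact threshold, the Baire number.
They are characterizations precisely when this number is $\infty$.

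Some questions remain.
Our constructions use many states with the same label, and we have not treated the limit variant for non-transitive preferences.
We also do not know whether $(L_1)$ suffices in $\FOUR$ and $J_3$ over infinitely many atoms when the language lacks $\supset$.
In those structures, our characterization is $(L_\infty)$.

\begin{thebibliography}{KLM90}

\bibitem[AA98]{AA98} O.~Arieli and A.~Avron. The value of the four values. {\it Artificial Intelligence}, 102:97--141, 1998.

\bibitem[Ada75]{Ada75} E.~W. Adams. {\it The Logic of Conditionals}. Reidel, 1975.

\bibitem[Bel77]{Bel77} N.~D. Belnap. A useful four-valued logic. In {\it Modern Uses of Multiple-Valued Logic}. Reidel, 1977.

\bibitem[Ben05a]{Ben05a} J.~Ben-Naim. Preferential and preferential-discriminative consequence relations. {\it Journal of Logic and Computation}, 15, 2005. arXiv:cs/0506030.

\bibitem[Ben05b]{Ben05b} J.~Ben-Naim. Pivotal and pivotal-discriminative consequence relations. {\it Journal of Logic and Computation}, 15, 2005. arXiv:cs/0603006.

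\bibitem[BJ95]{BJ95} T.~Bartoszy\'nski and H.~Judah. {\it Set Theory: On the Structure of the Real Line}. A K Peters, 1995.

\bibitem[Bou94]{Bou94} C.~Boutilier. Conditional logics of normality: a modal approach. {\it Artificial Intelligence}, 68:87--154, 1994.

\bibitem[BS85]{BS85} G.~Bossu and P.~Siegel. Saturation, nonmonotonic reasoning and the closed-world assumption. {\it Artificial Intelligence}, 25:13--63, 1985.

\bibitem[Bur81]{Bur81} J.~P. Burgess. Quick completeness proofs for some logics of conditionals. {\it Notre Dame Journal of Formal Logic}, 22:76--84, 1981.

\bibitem[DdC70]{DdC70} I.~M.~L. D'Ottaviano and N.~C.~A. da~Costa. Sur un probl\`eme de Ja\'skowski. {\it Comptes Rendus de l'Acad\'emie des Sciences de Paris}, 270:1349--1353, 1970.

\bibitem[FHK00]{FHK00} N.~Friedman, J.~Y. Halpern, and D.~Koller. First-order conditional logic for default reasoning revisited. {\it ACM Transactions on Computational Logic}, 1:175--207, 2000. arXiv:cs/9808005.

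\bibitem[FL93]{FL93} M.~Freund and D.~Lehmann. Nonmonotonic inference operations. {\it Bulletin of the IGPL}, 1:23--68, 1993. arXiv:cs/0202031.

\bibitem[Hal97]{Hal97} J.~Y. Halpern. Defining relative likelihood in partially-ordered preferential structures. {\it Journal of Artificial Intelligence Research}, 7:1--24, 1997.

\bibitem[KLM90]{KLM90} S.~Kraus, D.~Lehmann, and M.~Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. {\it Artificial Intelligence}, 44:167--207, 1990.

\bibitem[Lew73]{Lew73} D.~Lewis. {\it Counterfactuals}. Blackwell, 1973.

\bibitem[Mak94]{Mak94} D.~Makinson. General patterns in nonmonotonic reasoning. In {\it Handbook of Logic in Artificial Intelligence and Logic Programming}, volume~3, pages 35--110. Oxford University Press, 1994.

\bibitem[Sch92]{Sch92} K.~Schlechta. Some results on classical preferential models. {\it Journal of Logic and Computation}, 2:675--686, 1992.

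\bibitem[Sch00]{Sch00} K.~Schlechta. New techniques and completeness results for preferential structures. {\it Journal of Symbolic Logic}, 65:719--746, 2000.

\bibitem[Sch04]{Sch04} K.~Schlechta. {\it Coherent Systems}. Elsevier, 2004.

\bibitem[Sch06]{Sch06} K.~Schlechta. Domain closure conditions and definability preservation. arXiv:math/0607189, 2006.

\end{thebibliography}

\end{document}
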